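# REACHING A JAMMED PACKING OF EQUAL DISKS ON A FLAT TORUS IS PSPACE-HARD

Claude

*Autonomous unpublished manuscript*

**Abstract**

Enlarging equal disks in a fixed periodic cell is a reverse convex program. Given a cell and a starting packing, it is PSPACE-hard to compute, to a prescribed number of digits, any jammed packing that can be reached without shrinking the disks below their initial size. The same holds for reachable Kuhn-Tucker points. There are also starting packings, described by a number of bits polynomial in $n$, from which every such motion needs at least $2^{n-1}-1$ straight steps. The cell is part of the input, and the clearances between neighbouring disks are exponentially small.

## 1. INTRODUCTION

Mangasarian [11] studied a Newton method for the reverse convex program

**1.1** $$\text{minimize } f(x)\quad\text{subject to } g(x)\le 0,\qquad g \text{ concave.}$$

Like the methods of Rosen [15] and Meyer [12], it seeks the next iterate in the polyhedron

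**1.2** $$X_i=\{x\mid g(x_i)+\nabla g(x_i)(x-x_i)\le 0\},$$

which by concavity lies inside the feasible set. The aim was to obtain an accurate Kuhn-Tucker point from a few finitely solvable subproblems.

Theorem 2.8 of [11] asserts quadratic convergence, from every feasible start when $f$ is a strictly convex quadratic. This rate is incorrect. Take $f(x)=\frac12\|x-(\frac12,0)\|^2$ and $g(x)=1-\|x\|^2$ in the plane. The iterates are bounded and the Kuhn-Tucker points have second coordinate zero, but each step multiplies that coordinate by at least $1/(2\|x_i\|)$. The proof in [11] needs $x_{i+1}\in X_{i-1}$, which can fail.

The local problem was soon solved by putting the curvature of the constraints into the subproblem [7,14]. We consider the global one. Can some method that descends inside the polyhedra 1.2 always finish in a number of steps polynomial in the size of the problem and the number of digits wanted? Failing that, can a possible outcome of such a descent be computed quickly by other means?

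We answer both questions for a classical reverse convex program, the packing of equal disks with periodic boundary conditions. The first answer is no. The second is no unless P = PSPACE. The results cover every continuous compression in a fixed cell, including successive linear programming [2] and the growth algorithm of Lubachevsky and Stillinger [10]. The shape of the cell is part of the input, and the required accuracy is exponentially fine, with polynomially many digits.

The closest earlier results are of two kinds. Finding a Kuhn-Tucker point of a general quadratic program over a box is CLS-complete [6], and finding the point at which a discrete local search stops is PSPACE-hard [13]. In geometry, reconfiguration is PSPACE-hard for rectangles in a box [9] and for unit disks in a polygon with holes [1]. Here there are no obstacles, shapes or objective coefficients in which to encode a computation. We know of no earlier hardness result or superpolynomial lower bound for reaching a jammed packing of equal disks.

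Our construction uses the kagome packing, whose straight lines of disks can slide. Its flexibility, and its reinforcement by extra disks, are well known [5]. We use the extra disks to impose linear equations on the sliding motions. On a suitable torus the second-order shortening of the lines then reproduces any prescribed positive definite form.

Section 2 contains the definitions and the theorem. The proof occupies Section 3 and the Appendix.

## 2. PROBLEM, DEFINITIONS AND COMPLEXITY

Let $\Gamma$ be a lattice in the plane. A *packing* of $N$ disks of diameter $\sqrt D$ is a pair $(x,D)$, with $x=(x_1,\dots,x_N)$, such that

**2.1** $$D-\|x_i-x_j+\omega\|^2\le 0$$

for all $i,j$ and $\omega\in\Gamma$, except when $i=j$ and $\omega=0$. These constraints are concave, and we wish to maximize $D$. As input, $\Gamma$ is given by the rational Gram matrix of a basis, and the centres by rational coordinates in that basis.

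Write $r=x_i-x_j+\omega$, and define $r'$ from $x'$ in the same way. The linearization of 2.1 at $x$ is

**2.2** $$D'\le \|r'\|^2-\|r'-r\|^2 .$$

**2.3 Definition:** A packing is *jammed* if it is a local maximizer of $D$. It is *$\varepsilon$-stationary* if no $(x',D')$ satisfying 2.2 has $\|x'-x\|\le1$ and $D'>D+\varepsilon$. A *compression* of $(x^0,D^0)$ is a continuous path of packings that starts there and has $D\ge D^0$ throughout. Its points are *reachable*.

Jammed packings and Kuhn-Tucker points are $0$-stationary. A reachable jammed packing always exists, since one may maximize $D$ over the reachable set, which is compact modulo periods.

**2.4 Jamming Theorem.** *The following hold for equal disks, with $\Gamma$ part of the input and fixed during all motions.*

*(a) It is PSPACE-hard, given a packing and a positive tolerance in binary, to compute a point within that tolerance of some reachable jammed packing. This remains true with "$\varepsilon$-stationary" in place of "jammed", where $\varepsilon>0$ is given in binary.*

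*(b) For each $n\ge2$ there are a packing and an $\varepsilon>0$, described by $n^{O(1)}$ bits, with the following property. If a compression ends at an $\varepsilon$-stationary packing and $x$ follows a polygonal path, then that path has at least $2^{n-1}-1$ segments.*

*(c) It is PSPACE-hard to decide whether one packing on the torus can be moved continuously to another at constant diameter, whether or not the disks are labelled.*

Small values of $\varepsilon$ are unavoidable in (b). At a packing that is not $\varepsilon$-stationary, one linearized step increases $D$ by more than $\varepsilon$.

## 3. PROOF OF THE JAMMING THEOREM

We encode a computation in a quadratic program, make its objective convex, and then build the resulting program from disks.

The letter $G$ denotes a bound of the form $2^{\text{polynomial}}$ in the size of the data fixed so far. It may grow from line to line. Every parameter chosen "large" or "small" can be found in polynomial time. We use Hoffman's bound [8]: the distance from a point to a nonempty rational polyhedron is at most $G$ times its largest violation of the defining inequalities.

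A point $y$ of a polytope $P$ is called *$\eta$-stationary for $F$* if $\nabla F(y)(y'-y)\le\eta$ for all $y'\in P$.

Let Boolean circuits compute a map $S$ of $\{0,1\}^n$ to itself and a nonnegative integer function $V$. A state $\sigma$ is *improvable* if $V(S(\sigma))>V(\sigma)$. Its *end* is the first state among $\sigma,S(\sigma),S^2(\sigma),\dots$ that is not improvable. We are given an improvable state $\sigma^0$.

Form one circuit of AND and NOT gates which computes $v=V(s)$ and $s'=S(s)$, and then computes $v'=V(s')$ from the wires $s'$. We use its standard linear relaxation [4]. Each wire has a variable in $[0,1]$. A NOT gate gives $c=1-a$, and an AND gate gives $a+b-1\le c\le\min(a,b)$. The numbers $v,v'$ are linear in the wires. Add the constraint $v'\ge v+1$, and call the resulting polytope $W$.

Let $w(\sigma)$ be the true wire values on input $\sigma$. Then $w(\sigma)\in W$ exactly when $\sigma$ is improvable. The deviation of a gate from its true value is at most the sum of the deviations of its inputs. Hence, for $w\in W$ and every state $\sigma$,

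**3.1** $$\|w-w(\sigma)\|_1\le G\|s-\sigma\|_1,\qquad |v'-V(\sigma)|\le G\|s'-\sigma\|_1 .$$

Take four *registers*, indexed modulo 4, and let

$$P=\Big\{y=(\lambda_r,\lambda_rw_r)_{r=0}^3\ \Big|\ \lambda_r\ge0,\ \sum\lambda_r=1,\ w_r\in W\Big\}.$$

This polytope is described by homogenizing the inequalities of $W$. For improvable $\sigma$, let $[\sigma]_r$ be the point with $\lambda_r=1$ and $w_r=w(\sigma)$.

Put $d(s,t)=\sum_i\big(s_i(1-t_i)+t_i(1-s_i)\big)$. On the unit cube $d(s,t)\ge\|s-t\|_1$, and $d(s,s)$ is at least the $\ell_1$ distance from $s$ to $\{0,1\}^n$. Define

**3.2** $$\varphi=\sum_r\big(\lambda_r^2d(s_r,s_r)+\lambda_r\lambda_{r+1}d(s'_r,s_{r+1})+\lambda_r\lambda_{r+2}\big),\qquad F=\sum_r\lambda_rv_r-M\varphi .$$

Call the linear functions $\lambda_r$, $\lambda_rw_{ri}$ and $\lambda_r(1-w_{ri})$ *literals*. Then $\varphi$ is a sum of products of two literals, so $F$ is quadratic in $y$. Register $r$ is *heavy* if $\lambda_r>1/10$.

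**3.3 Lemma** (A quadratic program that follows $S$) *For $M$ large and then $\eta_0>0$ small, the following hold at each $y\in P$ with $F(y)\ge-1$.*

*(a) Each heavy register $r$ has an improvable state $\sigma_r$, its content, with $\|w_r-w(\sigma_r)\|_1\le1/100$. Either one register is heavy, or exactly two registers $r,r+1$ are heavy and $\sigma_{r+1}=S(\sigma_r)$.*

*(b) If $y$ is $\eta_0$-stationary, then only one register $r$ is heavy, and $S(\sigma_r)$ is not improvable.*

*Proof* We have $\varphi\le G/M$. For a heavy register, $s_r$ is within $100\varphi$ of a state $\sigma_r$. By 3.1, $\|w_r-w(\sigma_r)\|_1\le G\varphi$ and $V(S(\sigma_r))-V(\sigma_r)\ge1-G\varphi>0$. The last two terms of $\varphi$ give the rest of (a).

For (b), renumber cyclically so that register 0 is heavy and register 3 is not. Put $\sigma=\sigma_0$ and $\sigma'=S(\sigma)$. By (a) it suffices to show that $\sigma'$ is not improvable. Suppose that it is. From 3.1, 3.2 and $v_3\le v_3'-1$ we obtain

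$$\lambda_2\le G\varphi,\qquad \lambda_1\|w_1-w(\sigma')\|_1\le G_1\varphi,\qquad \lambda_3v_3\le\lambda_3(V(\sigma)-1)+G\varphi,$$

where $G_1$ is a fixed bound of type $G$, independent of $M$. Put $t=0$ if $\lambda_1\le6G_1\varphi$, and $t=\lambda_1(1+\lambda_0/4)$ otherwise. Let

$$y'=(1-t)[\sigma]_0+t[\sigma']_1 .$$

Then $t\le\frac54\lambda_1$. Also $1-t\le\frac54\lambda_0$, because either register 1 is heavy and $\lambda_3\le10\varphi$, or else $\lambda_0\ge0.7$ and $\lambda_3\le0.1$. Each register with positive weight in $y'$ has its wires in $y$ within $1/6$ of those in $y'$. Hence every literal satisfies $\ell(y')\le\frac32\ell(y)$.

Since $\varphi(y')=0$, each product $\ell\ell'$ in $\varphi$ has a factor, say $\ell$, that vanishes at $y'$. Its derivative at $y$ along $y'-y$ is

$$\ell(y)\ell'(y')-2\ell(y)\ell'(y)\le-\tfrac12\ell(y)\ell'(y).$$

The linear part of $F$ at $y$ is at most $V(\sigma)+\lambda_1(V(\sigma')-V(\sigma))-\lambda_3+G\varphi$. For either choice of $t$ it follows that

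$$\eta_0\ge\nabla F(y)(y'-y)\ge\lambda_3+\lambda_1/40+(M/2-G)\varphi .$$

For $M$ large this gives $\|y-[\sigma]_0\|\le G\eta_0$. But $\varphi$ vanishes on the segment from $[\sigma]_0$ to $[\sigma']_1$, so the derivative of $F$ along that segment is at least 1. Thus $\eta_0\ge1-GM\eta_0$, which is false for small $\eta_0$. Q.E.D.

The next lemma is proved in the Appendix.

**3.4 Lemma** (Passage to a convex objective) *Let $P\subset[0,1]^k$ be a nonempty rational polytope, $F$ a rational quadratic function, and $0<\eta_0<1$ rational. In polynomial time one can compute a polytope $Z=-Z$ with $0$ in its interior, a positive definite form $q$, and rationals $H\ge1$ and $0<\eta\le10^{-3}$, with the following properties. Points of $Z$ are written $z=(y,t,h)$, with $y\in R^k$ and $h\in R$.*

*(a) There is a continuous, polynomial-time map $\iota(y)=(y,t(y),1)$ from $P$ to $Z$ with $q(\iota(y))\ge H+F(y)$.*

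*(b) If $z\in Z$ and $q(z)\ge H-\frac12$, then $h\ne0$. If also $h>0$, the point $\bar y$ of $P$ nearest to $y$ satisfies $\|\bar y-y\|\le\eta$ and $F(\bar y)\ge-1$. If in addition $z$ is $\eta$-stationary for $q$, then $\bar y$ is $\eta_0$-stationary for $F$.*

The main step is to realize such a program by disks.

**3.5 Lemma** (Realization by equal disks) *Let $Z=-Z$ be a rational polytope with $0$ in its interior, given by inequalities. Let $q$ be a rational positive definite form and $0<\eta<1$ rational. In polynomial time one can compute $\Gamma$, $N$, rationals $\kappa,\varepsilon>0$, and an affine map $\zeta$ of the centres that is invariant under common translations. There is a union $\mathcal X$ of components of the set of packings with $D\ge1$ such that:*

*(a) For $(x,D)\in\mathcal X$ we have $\zeta(x)\in Z$ and $D\le1+\kappa(q(\zeta(x))+\eta)$.*

*(b) There is a continuous, polynomial-time map $\xi$ on $Z$ with $\|\zeta(\xi(z))-z\|\le\eta$, such that $(\xi(z),D)\in\mathcal X$ whenever $1\le D\le1+\kappa(q(z)-\eta)$.*

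*(c) If $(x,D)\in\mathcal X$ is $\varepsilon$-stationary, then $\zeta(x)$ is $\eta$-stationary for $q$ on $Z$.*

Before proving this we describe the arrangement and its first-order motions.

A *site* is an integer triple $p=(p_1,p_2,p_3)$ with sum zero. The sites form a triangular lattice with steps

$$e_1=(0,-1,1),\qquad e_2=(1,0,-1),\qquad e_3=(-1,1,0).$$

For a large even $m$, the numbers $(m_1,m_2,m_3)=(m-1,m+1,m)$ are pairwise coprime. Let $\Gamma$ consist of the sites with $p_\nu\equiv0 \pmod{2m_\nu}$ for all $\nu$. Modulo $\Gamma$, sites correspond exactly to triples of residues with even sum.

A *line of family $\nu$* consists of the sites for which $p_\nu$ has a given odd residue. By coprimality it is a single cycle under $e_\nu$, of length $2m_1m_2m_3/m_\nu$. An even residue defines a *strip*, which lies between two consecutive lines. A *hole* is a site whose coordinates are all even. Every other site is on exactly two lines. Any three strips, one from each family, meet in exactly one hole.

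We put a disk at every site on a line, which gives the kagome packing. We also fill some holes, but only holes with $p_3\equiv0\pmod 4$. A *bond* is a pair $p,p+e_\nu$ of occupied sites. It either lies along a line or is one of the six *spokes* of a filled hole.

A displacement $u_p$ is described by three components $u_p^\nu$ with sum zero. These will be its inner products with the $e_\nu$. On a bond write $\Delta u=u_{p+e_\nu}-u_p$. Let $\Pi$ be the polyhedron defined by

**3.6** $$\Delta u^\nu\ge0\ \text{ on bonds of direction }\nu=1,2,\qquad \Delta u^3\ge-1\ \text{ on bonds of direction }3.$$

The *value* of a line of family $\nu$ is $u^\nu$ at a fixed site of that line. Since lines are closed, on $\Pi$ this component is constant along lines of families 1 and 2. It varies by $O(m^2)$ along lines of family 3. If the lines bounding a strip have values $v^-$ and $v^+$, in order of residue, its *mean* is $(v^++v^-)/2$ and its *twist* is $v^+-v^-$.

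**3.7 Lemma** (Effect of a filled hole) *Suppose 3.6 holds on the spokes of a filled hole and on the six lines of its strips. Then, up to errors $O(m^2)$, the three twists are equal, the three means sum to zero, and the means are the components of the displacement at the hole.*

*Conversely, suppose $u^\nu=v_\nu$ along both lines of the strip of family $\nu$, for each $\nu$, and $|v_1+v_2+v_3|\le\frac12$. Then the displacement at the hole can be chosen to satisfy all six spoke inequalities.*

*Proof* Let $p$ be the hole. The site $p+e_1$ lies on the lines with values $v_2^-,v_3^+$, and $p-e_1$ on those with values $v_2^+,v_3^-$. The two spokes of direction 1 therefore give

$$-v_2^+-v_3^--O(m^2)\le u_p^1\le-v_2^--v_3^++O(m^2).$$

So the second twist is at least the third, up to $O(m^2)$. With the two cyclic analogues, this shows that all twists agree up to $O(m^2)$. Hence $u_p^\nu$ is minus the sum of the other two means, up to $O(m^2)$. Summing over $\nu$ proves the first part.

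For the converse take $u_p^1=-v_2-v_3$ and $u_p^2=-v_1-v_3$. Four spokes hold with equality, and the other two have $|\Delta u^3|=2|v_1+v_2+v_3|\le1$. Q.E.D.

Put $\langle u,u'\rangle=\frac23\sum_\nu u^\nu u'^\nu$. For a line $L$ of family 1, let $Q_L(u,u')$ be the average of $\langle\Delta u,\Delta u'\rangle$ over its bonds. We write $q(z,z')$ for the bilinear form of $q$.

After rescaling $z$ and $q$, and decreasing $\eta$ accordingly, we may assume

$$Z=\{z\mid a_rz\le1\ \text{for all } r\},\qquad q(z)=\sum_j(b_jz)^2,$$

where both lists of rows are integral and closed under negation. To obtain the $b_j$, diagonalize $q$ over the rationals, clear denominators, and expand the coefficients in binary. Each power of 2 is a square or twice a square.

Let $K$ be a positive integer. The letter $E$ denotes bounds $Gm^{O(1)}$ in which $G$ is independent of $K$.

**3.8 Lemma** (First-order realization) *In time polynomial in $K$ and the size of the data, one can choose a polynomially bounded $m$, the filled holes, two lines of families 1 and 2, a linear map $\zeta$, and a rational $\kappa_0\ge64^K/E$, with the following properties. Let $\Pi_0$ be the subset of $\Pi$ on which those two lines have value zero.*

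*(a) On $\Pi_0$ we have $\|u\|\le8^KE$ and $\zeta u\in(1+2^{-K}E)Z$.*

*(b) One can compute an affine map from $Z$ into $\Pi_0$ that is a right inverse of $\zeta$.*

*(c) There are linear forms $\alpha_L$ of norm at most $E$, at least one of them zero, such that for $u,u'\in\Pi_0$, $z=\zeta u$ and $z'=\zeta u'$,*

$$\big|Q_L(u,u')/\kappa_0-q(z,z')-\alpha_L(z)\alpha_L(z')\big|\le2^{-K}E .$$

*Proof* *Networks.* A network is a set of strips and filled holes. It has four ground strips: adjacent strips $A,A'$ of family 1, a strip $B$ of family 2, and a strip $C$ of family 3. The holes $(A,B,C)$ and $(A',B,C)$ are filled. To *ground* another strip, we fill the hole it forms with those two of $A,B,C$ that belong to the other families.

Variables are carried by strips of family 1. To say that the variable on $A_3$ is the sum of those on $A_1$ and $A_2$, we take new strips $B_1,C_1,C_2$ and fill

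$$(A_2,B,C_1),\quad(A,B_1,C_1),\quad(A_1,B_1,C_2),\quad(A_3,B,C_2).$$

The strips $A_i$ need not be distinct, and $A$ may be used for zero. Thus we can add, subtract and double.

All strips of a network are connected through its holes. By Lemma 3.7 their twists agree up to $O(m^3)$. The means of $A$ and $A'$ differ by $O(m^2)$. Since these strips are adjacent, that difference is, up to sign, the average of their twists. So every twist is $O(m^3)$.

Subtract a common translation so that one line of $A$ and one of $B$ have value zero. Then each strip has a value determined up to $O(m^3)$, and every intended equation holds with error $O(m^3)$. Conversely, by Lemma 3.7, any exact solution of the equations gives a displacement satisfying the inequalities of the network.

At a site that is not a hole, the components along its two lines are independent coordinates. The inequalities for a hole involve only its own displacement and the components along its six lines. Consequently networks interact only through shared lines. If those lines belong to families 1 and 2, they interact only through the values of the lines.

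*Stops.* A stop is a network with variables $y_0,\dots,y_{2K}$, in which $y_0$ is grounded and $y_{i+1}=y_i+y_i$. Its three *terminals* are the line of $A$ not shared with $A'$, a line of $B$, and a line of the strip carrying $y_{2K}$. Let their values be $a,b,y$.

The set of terminal values allowed by the stop is a polyhedron invariant under translations of the plane. It is therefore given exactly by

$$-\rho^-\le y-a\le\rho^+ .$$

The error estimate gives $\rho^\pm=O(4^Km^3)$. Taking $y_0=\pm\frac12$ in Lemma 3.7 gives $\rho^\pm\ge4^K/2$. Once $m$ and the strips of the stop are fixed, both numbers can be computed by linear programming.

*The main network.* This network has input variables $\hat z$. We set $\zeta u=2^{-K}\hat z$, reading each input on one of its lines. A line of its strip $A$ and a line of its strip $B$ define $\Pi_0$.

For each row $a_r$ take a separate stop. Let $\rho_r$ be the smaller of its numbers $\rho^\pm$, and put $n_r=\lfloor2^{-K}\rho_r\rfloor\ge2^{K-1}$. By doubling and adding, the main network computes $n_ra_r\hat z$ if $\rho_r=\rho^+$, and its negative otherwise. It places the result on a strip sharing the terminal $y$ with the stop. It also has grounded strips sharing the terminals $a$ and $b$.

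For each row $b_j$ the main network computes $b_j\hat z$ and then doubles it $2K$ times. We call these last $2K$ operations an *amplifier*.

No strips share lines except as stated. The number of strips needed is polynomial in $K$, $\log m$ and the size of the data, so a polynomially large $m$ suffices. Fix $m$, place the stops and their adjoining strips, compute the $n_r$, and then place the rest. Use consecutive lines, so that the unused lines of each of families 1 and 2 form one long run. Finally ground, in the main network, all strips inside those runs and all unused strips with $p_3\equiv0\pmod4$. Every line now belongs to a network.

*Verification.* For $u\in\Pi_0$, the quantity $n_ra_r\hat z$ is computed with error at most $n_rE$. Its stop gives $n_ra_r\hat z\le\rho_r+n_rE$, whence $a_r\zeta u\le1+2^{-K}E$. Line values outside the amplifiers are then at most $4^KE$ in modulus. Those inside differ by at most $4^KE$ from their exact values, which are at most $8^KE$. Together with Lemma 3.7 this proves (a).

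For $z\in Z$, give the main network its exact values at $\hat z=2^Kz$. Stop $r$ then has $a=b=0$ and $|y|\le\rho_r$. Within the stop, interpolate between two fixed solutions with $a=b=0$ attaining $-\rho^-$ and $\rho^+$. This proves (b).

For (c), replace the components along all lines by their exact values in the amplifiers and by zero elsewhere. This changes $Q_L$ by at most $32^KE$. Let $v_1$ be the value of $L$. A bond of $L$ joins a site with components $(v_1,v_2,-v_1-v_2)$ to one with components $(v_1,-v_1-v_3,v_3)$, where $v_2,v_3$ are the values of the two crossing lines. Its contribution is

$$\tfrac43(v_1+v_2+v_3)(v_1'+v_2'+v_3').$$

On $L$ every pair of residues $(p_2,p_3)$ of opposite parity occurs once. So every pair of lines of families 2 and 3 occurs at exactly two bonds of $L$. The values in each of these families average to zero, because the rows $b_j$ come in opposite pairs. The average contribution is therefore

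$$\tfrac43\big(v_1v_1'+\operatorname{avg}v_2v_2'+\operatorname{avg}v_3v_3'\big).$$

All amplifiers have the same equations. Hence the last two terms contribute $\kappa_0\sum_j(b_jz)(b_jz')$, with a computable $\kappa_0\ge64^K/E$. The first term defines $\alpha_L$, which is zero on a ground line. Q.E.D.

*Proof of Lemma 3.5* Choose $K$ even and so large that $2^{-K/2}E\le\eta/4$ for the bounds $E$ below. This is possible because $m$ is polynomial in $K$. Fix the arrangement of Lemma 3.8 and a bound $U$ for $\|u\|$ on $\Pi_0$. From now on $O(\cdot)$ hides bounds of type $G$ that are independent of the small rational square $\delta$.

Give the plane of sites the inner product determined by

$$\|e_\nu\|^2=1+2\delta\gamma_\nu,\qquad(\gamma_1,\gamma_2,\gamma_3)=(0,\sqrt\delta,1+\sqrt\delta).$$

Identify a vector $u$ with its components $u^\nu=u\cdot e_\nu$. For bounded vectors, $u\cdot u'=\langle u,u'\rangle+O(\delta)$.

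Write $D=1+\delta^2\tau$ and, up to a common translation, $x_p=p+\delta u_p$. The translation is chosen so that the two lines defining $\Pi_0$ have value zero. On a bond, 2.1 becomes

**3.9** $$\gamma_\nu+\Delta u^\nu+\tfrac\delta2\big(\|\Delta u\|^2-\tau\big)\ge0 .$$

Let $\mathcal X$ consist of the packings with $\tau\ge0$ and $\|u\|\le U+1$. On $\mathcal X$, 3.9 implies 3.6 up to $O(\sqrt\delta)$. By Hoffman's bound, $u$ is within $O(\sqrt\delta)$ of $\Pi_0$. Thus $\|u\|<U+\frac12$, and $\mathcal X$ is open and closed among the packings with $D\ge1$.

Define $\zeta(x)$ by dividing $\zeta u$ by a suitable number $1+2^{-K}E$, so that $\zeta(x)\in Z$ on $\mathcal X$. This only enlarges $E$ in Lemma 3.8(c). Average 3.9 over a line with $\alpha_L=0$. The linear terms cancel, and we get

**3.10** $$\tau\le\kappa_0\big(q(\zeta(x))+2^{-K}E\big).$$

This is (a), with $\kappa=\delta^2\kappa_0$.

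Next let $\|u\|\le U+1$ and $u'\in\Pi_0$. We construct $u''=u'+O(\sqrt\delta)$ satisfying all constraints linearized at $u$, with

**3.11** $$\tau''=\min_L\beta_L-1,\qquad\beta_L=2Q_L(u,u')-Q_L(u,u).$$

Let $u^\circ$ equal $\pm\frac14(1,0,-1)$ at the sites $p\pm e_1$ beside each filled hole $p$, and zero elsewhere. These sites are distinct because filled holes have $p_3\equiv0\pmod4$. None is on a line of family 1.

On each bond of a line $L$ of family 1 put $\beta=2\langle\Delta u,\Delta u'\rangle-\langle\Delta u,\Delta u\rangle$. Let $\chi$ vanish at the fixed site of $L$ and have increments $(\beta_L-\beta)/2$ along $L$. These increments sum to zero. Put $\chi=0$ off these lines, and set

$$u''=u'+\sqrt\delta\,u^\circ+\delta\chi\,(1,0,-1).$$

The linearized bond constraint is

$$\gamma_\nu+\Delta u''^\nu+\tfrac\delta2\big(2\Delta u\cdot\Delta u''-\|\Delta u\|^2-\tau''\big)\ge0 .$$

On a bond of $L$ its left side is $\frac\delta2(\beta_L-\tau''+O(\delta))>0$. On every other bond it is at least $\sqrt\delta/4-O(\delta)>0$. Pairs that are not bonds are more than $3/2$ apart and move by $O(\delta)$, so their linearized constraints hold too.

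For (b), let $u=u'$ be the lift of $z$ from Lemma 3.8(b), and let $\xi(z)$ have displacement $u''$. This depends continuously on $z$. Since 2.2 implies 2.1, it gives a packing for every $\tau\le\tau''$. By Lemma 3.8(c), $\tau''\ge\kappa_0(q(z)-\eta)$.

For (c), let $z=\zeta(x)$ and suppose $\nabla q(z)(z^*-z)>\eta$ for some $z^*\in Z$. Put $s=2^{-K/2}$, and let $u'$ be the lift of $z'=z+s(z^*-z)$. We have

$$2\alpha_L(z)\alpha_L(z')-\alpha_L(z)^2\ge-\alpha_L(z'-z)^2\ge-s^2E .$$

Hence 3.10, 3.11 and Lemma 3.8(c) give

$$\tau''-\tau\ge\kappa_0\big(s\eta-s^2E-2^{-K}E\big)\ge\kappa_0s\eta/2>1 .$$

The centres move by $O(\delta)$. So $(x,D)$ is not $\varepsilon$-stationary for $\varepsilon=\delta^2$. Q.E.D.

*Proof of Theorem 2.4* Given $S,V,\sigma^0$, apply Lemmas 3.3, 3.4 and 3.5 in turn. Put

$$D^0=1+\kappa(H-\eta),\qquad x^0=\xi(\iota([\sigma^0]_0)).$$

For every $y\in P$ with $F(y)\ge0$, the pair $(\xi(\iota(y)),D^0)$ belongs to $\mathcal X$. In particular $(x^0,D^0)$ does.

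A compression stays in $\mathcal X$. Along it, $\zeta(x)=(y,t,h)$ satisfies $q\ge H-2\eta$. The coordinate $h$ starts positive and never vanishes. So $\bar y$ traces a continuous path in $\{F\ge-1\}$. At its start only register 0 is heavy, with content $\sigma^0$.

Heaviness is an open condition, and the content of a heavy register is locally constant. By Lemma 3.3(a), simultaneously heavy registers have contents with the same end. Thus every content along the path has the same end as $\sigma^0$.

At an $\varepsilon$-stationary packing, $\bar y$ is $\eta_0$-stationary. By Lemma 3.3(b), one register $r$ has weight at least $0.7$, and $S(\sigma_r)$ is the end of $\sigma^0$. So the linear function $\sum_r\lambda_rs'_r$, evaluated at $y$, is within $1/3$ of that end in every coordinate. This is a computable affine function of $x$. Polynomially many digits of $x$ therefore determine the end.

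(a) As in [13], finding the end is PSPACE-hard. Let a state be a configuration of a polynomial-space machine together with a $k$-bit counter, initially zero. Let $S$ perform one step and increase the counter modulo $2^k$, and let $V$ be the counter. Choose $k$ so that within $2^k-2$ steps the machine reaches, and stays in, a unique accepting or rejecting configuration. The end records the answer.

(b) Take $S(\sigma)=\sigma+1$ modulo $2^n$, $V(\sigma)=\sigma$ and $\sigma^0=0$. Along a compression, a heavy register $r$ always has content congruent to $r$ modulo 4. Average the contents with weights $(\lambda_r-\frac1{10})_+$. This average is continuous and runs from $0$ to $2^n-2$. It is an integer only when a single register is heavy.

At its first visits to $0,2,4,\dots,2^n-2$, the weight $\lambda_0$ is therefore alternately at least $0.7$ and at most $0.1$. But $\lambda_0$ is within $\eta$ of an affine function of $x$, and that function is monotone on each segment. At least $2^{n-1}-1$ segments are needed.

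(c) Use the instance of (a). Let $\sigma^1$ be the accepting configuration with counter $2^k-2$, and take the target $\xi(\iota([\sigma^1]_r))$ with $r\equiv2^k-2\pmod4$. Suppose the machine accepts. Then the segments joining the successive points $[S^j(\sigma^0)]_j$ lead to $[\sigma^1]_r$ and have $F\ge0$. Their image under $\xi\circ\iota$ is a motion with $D=D^0$.

Conversely, suppose a motion ends at the target on the torus, possibly with other labels. Both its endpoint and the target are within $O(\delta)$ of translates of the set of occupied sites. So the relabelling is induced by a lattice translation preserving that set. Such a translation preserves the holes, since most holes are empty. If $m$ is large enough, the main strips $A,B,C$ contain more filled holes than any other strips in their families. The translation fixes all three and is therefore a period. The labels thus agree, and $\sigma^1$ has the same end as $\sigma^0$. Hence the machine accepts. Q.E.D.

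**3.12 Remark** Part (b) also applies under the precise assumptions of [11]. Keep only the finitely many bond constraints, which confine the motion to $\mathcal X$ by themselves. Minimize

$$f=\tfrac12(D-2)^2+\tfrac{\varepsilon^2}{32}\|x-x^0\|^2 .$$

The Hessian is constant and positive definite, and decreasing $D$ strictly decreases every constraint. So assumptions 2.2 to 2.6 of [11] hold.

Any descent from $(x^0,D^0)$ through the polyhedra 1.2 is a polygonal compression on which $f\le\frac12$. For small $\delta$ it also has $D\le\frac32$. At a point that is not $\varepsilon$-stationary, the subproblem can lower $f$ by at least

$$\frac\varepsilon2-\frac{\varepsilon^2}2-\frac\varepsilon4-\frac{\varepsilon^2}{32}\ge\frac\varepsilon8 .$$

Thus the optimality function of [11] is at most $-\varepsilon/8$ at each of the first $2^{n-1}-1$ iterates.

## APPENDIX

We prove Lemma 3.4. The recursive approximation of a square used below is the sawtooth formula of Yarotsky [16], in the polyhedral style of Ben-Tal and Nemirovski [3].

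*Proof* Choose $\Lambda\ge1$ so that $F+\Lambda\|y\|^2$ is strictly convex. Put $\eta=\eta_0^2/(1000\Lambda k)$, and choose $J$ with $k(\Lambda+4J)4^{-J}\le\eta$.

a) Let $\hat P$ consist of the pairs $(y,t)$ with $y\in P$ and

$$2|t_{i,j-1}|-1\le t_{ij}\le1\qquad(1\le i\le k,\ 1\le j\le J),$$

where $t_{i0}$ stands for $y_i$. Let $t(y)$ be given by equality in all the lower bounds. Always $t_{i,j-1}^2\le(1+t_{ij})^2/4$, with equality at $t(y)$. So $\psi(t)=\sum_{i,j}4^{-j}(1+2t_{ij})$ satisfies

**A.1** $$\psi(t)\ge\|y\|^2-k4^{-J}\ \text{ on }\hat P,\qquad\psi(t(y))\le\|y\|^2 .$$

The quadratic

$$\hat F(y,t)=F(y)+\Lambda\big(\|y\|^2-\psi(t)\big)+4^{-J}\|t\|^2$$

is strictly convex. By A.1, $\hat F(y,t(y))\ge F(y)$, and $\hat F\le F+\eta$ on $\hat P$. Also by A.1, the derivative of $\hat F$ at $(y,t)$ along $(y'-y,\,t(y')-t)$ is at least

**A.2** $$\nabla F(y)(y'-y)-\Lambda\|y'-y\|^2-\eta .$$

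Suppose $y$ is not $\eta_0/2$-stationary for $F$. Take a step that witnesses this and shorten it by the factor $\eta_0/(4\Lambda k)$. Then A.2 exceeds $\eta_0^2/(16\Lambda k)-\eta>2\eta$. Hence $(y,t)$ is not $2\eta$-stationary for $\hat F$.

b) Write $\hat P=\{(y,t)\mid c_i(y,t,1)\ge0\}$, with linear forms $c_i$ scaled so that $c_i(y,t,1)\le2$ on $\hat P$. Define

$$Z=\{z=(y,t,h)\mid |h|\le1,\ |h-c_i(z)|\le1\ \text{for all } i\},\qquad q(z)=Hh^2+h^2\hat F(y/h,t/h).$$

The set $Z$ is bounded because $\hat P$ is bounded, and its face $h=1$ is $\hat P$. The expression for $q$ is a quadratic form, positive definite for large $H$. Part (a) of the lemma follows.

If $z\in Z$ and $q(z)\ge H-\frac12$, then $1-h^2\le G/H$, where $G$ is independent of $H$. So $h\ne0$. If $h>0$, Hoffman's bound gives a point $\hat z=(\hat y,\hat t,1)\in Z$ within $G/H$ of $z$. The points $y,\hat y,\bar y$ are then within $G/H$ of one another, and for large $H$

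$$F(\bar y)\ge q(z)-H-\eta-G/H\ge-1 .$$

Finally, suppose $\bar y$ is not $\eta_0$-stationary. Then $\hat y$ is not $\eta_0/2$-stationary. By a), the derivative of $\hat F$ from $\hat z$ toward some $z'$ in the face exceeds $2\eta$. The term $Hh^2$ has nonnegative derivative from $z$ toward $z'$. Therefore $\nabla q(z)(z'-z)\ge2\eta-G/H>\eta$. Q.E.D.

## REFERENCES

1. M. Abrahamsen et al.: Reconfiguration of unit squares and disks: PSPACE-hardness in simple settings, Proc. Symposium on Computational Geometry, 2025.
2. C. Artiaco, R. Díaz Hernández Rojas, G. Parisi and F. Ricci-Tersenghi: Hard-sphere jamming through the lens of linear optimization, Phys. Rev. E 106, 2022, 055310.
3. A. Ben-Tal and A. Nemirovski: On polyhedral approximations of the second-order cone, Math. Oper. Res. 26, 2001, 193-205.
4. D. Dobkin, R. J. Lipton and S. Reiss: Linear programming is log-space hard for P, Inform. Process. Lett. 8, 1979, 96-97.
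5. A. Donev, S. Torquato, F. H. Stillinger and R. Connelly: A linear programming algorithm to test for jamming in hard-sphere packings, J. Comput. Phys. 197, 2004, 139-166.
6. J. Fearnley, P. W. Goldberg, A. Hollender and R. Savani: The complexity of computing KKT solutions of quadratic programs, Proc. STOC, 2024; arXiv:2311.13738.
7. U. M. Garcia Palomares and O. L. Mangasarian: Superlinearly convergent quasi-Newton algorithms for nonlinearly constrained optimization problems, Math. Programming 11, 1976, 1-13.
8. A. J. Hoffman: On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49, 1952, 263-265.
9. J. E. Hopcroft, J. T. Schwartz and M. Sharir: On the complexity of motion planning for multiple independent objects; PSPACE-hardness of the "warehouseman's problem", Int. J. Robotics Res. 3, 1984, 76-88.
10. B. D. Lubachevsky and F. H. Stillinger: Geometric properties of random disk packings, J. Stat. Phys. 60, 1990, 561-583.
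11. O. L. Mangasarian: Quadratic convergence of a Newton method for nonlinear programming, Computer Sciences Technical Report 146, University of Wisconsin, 1972.
12. R. R. Meyer: The validity of a family of optimization methods, SIAM J. Control 8, 1970, 41-54.
13. C. H. Papadimitriou, A. A. Schäffer and M. Yannakakis: On the complexity of local search, Proc. STOC, 1990, 438-445.
14. S. M. Robinson: A quadratically-convergent algorithm for general nonlinear programming problems, Math. Programming 3, 1972, 145-156.
15. J. B. Rosen: Iterative solution of nonlinear optimal control problems, SIAM J. Control 4, 1966, 223-244.
16. D. Yarotsky: Error bounds for approximations with deep ReLU networks, Neural Networks 94, 2017, 103-114.
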